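# Approximating the Best Misreport in Fair Division with 'At Most One' Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Nash welfare is a scalable way to divide items among buyers who want at most one (AMO) unit of each, but a buyer can sometimes gain by misreporting her values. We ask how accurately this gain can be computed in a given market, with the other reports known and fixed. Telling the truth always earns at least half of the best attainable utility. For additive AMO preferences with equal budgets and integer supplies, we find a report that earns a $1-\epsilon$ fraction of it, in time $2^{O(\epsilon^{-1}\log\epsilon^{-1})}$ times a fixed polynomial. This covers classical linear Fisher markets with equal budgets. Already in those markets it is NP-hard to decide whether a profitable misreport exists, and under the Exponential Time Hypothesis our exponent cannot be reduced to $\epsilon^{-\alpha}$ for any $\alpha<1$. If the at-most-one constraint may also apply to disjoint pairs of items, improving on one half by any constant becomes NP-hard.

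## 1 Introduction

Anyone who runs an allocation mechanism would like to know whether its participants can profit by lying. General theorems answer this for the worst market or for a limit of large markets. An operator has one particular market, and needs the answer for that one.

We study this question for maximum Nash welfare, which maximizes the product of the reported utilities. With divisible items and additive preferences this is the Eisenberg-Gale (EG) convex program [11]. Kroer and Peysakhovich [15] adapted it to settings such as course allocation, where nobody wants a second unit of an item, and called the result AMO-EG. To test its incentives on data, they ran Bayesian optimization over a ten-dimensional family of 'low rank' deviations. They note that such a search cannot rule out larger gains, and they leave better methods to future work.

The obstacle is that choosing a report is a nonconvex problem with one variable per item. Our main contribution is an efficient polynomial time approximation scheme for it, assuming equal budgets and integer supplies. The scheme returns a nearly optimal report, and hence a nearly tight upper bound on what *any* report can achieve. It needs no assumption on the rank of the valuations, the size of the market, or the way ties are broken.

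We then show that the scheme is close to the best possible in two respects. First, under the Exponential Time Hypothesis (ETH), the power of $1/\epsilon$ in its exponent is optimal, even for the original EG program. Second, consider the more general model of [15], in which a buyer wants at most one unit from each *group* of items. Groups of size two already make it NP-hard to improve on the guarantee of truth-telling.

## 2 Related Work

Adsul et al. [1] introduced the game in which the buyers of a linear Fisher market report their utilities. Chen et al. [7] showed that a buyer can at most double her utility in this game. The same bound holds for Nash welfare in matching markets [18] and in budget division [5]. These results make truth-telling a $1/2$-approximate best response. We know of no earlier polynomial time guarantee above $1/2$, even for linear Fisher markets with equal budgets.

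Strategy-proofness in the large [3, 15] concerns expected gains as a market grows. For finite markets, both [15] and Budish et al. [6] search for deviations heuristically. For a different mechanism, probabilistic serial, computing an expected-utility best response is NP-hard [4].

Several of our tools have precedents. Cole et al. [8] measure a buyer's effect by the loss in the other buyers' Nash welfare. The reading of EG as a system of auctions, and the monotonicity of its multipliers, appear in [9] and, for AMO preferences, in [15]. Our comparison lemma is a quantitative relative of these facts and of the Gale-substitutes property [12]. Perturbing a report to break ties appears in [1].

## 3 Theory

There are $M$ items, and item $j$ has a positive integer supply $s_j$. Buyer $0$ has true valuation $v$ and submits a **report** $r$. She faces $n\ge1$ **rivals** with fixed valuations $v_1,\dots,v_n$. All these vectors are nonnegative and nonzero, and the valuations are rational. Writing $z$ for the bundle of buyer $0$, AMO-EG with equal budgets solves

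$$\max\ \log(r\cdot z)+\sum_{k=1}^n\log(v_k\cdot x_k)\quad\text{s.t.}\quad z_j+\sum_kx_{kj}\le s_j,\qquad 0\le z_j,x_{kj}\le1 .$$

When every supply is $1$ the AMO constraints are redundant, and this is the EG program.

**Definition 1.** An **outcome** of $r$ is the bundle $z$ in an optimal solution. We write $U$ for the utility $v\cdot z$ under the truthful report, which is the same for all of its outcomes. We write $\mathrm{OPT}$ for the supremum of $v\cdot z$ over all outcomes of all reports.

We always have $U\le\mathrm{OPT}\le2U$ (Lemma 1). Low rank deviations can miss almost all of this range, as the following variant of examples in [15, 18] shows. Let $N$ buyers each value two items at $1$, with supplies $N$ and $1$. A report in the row space of the valuation matrix only rescales the truth, and earns $U=1+1/N$. Reporting a tiny positive value for the plentiful item earns almost $2$.

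### 3.1 Approximating the Best Misreport

**Theorem 1.** *There is a deterministic algorithm that takes an AMO market with equal budgets and integer supplies, together with $\epsilon\in(0,1/2)$, and returns a report $r$ and a number $A\ge(1-\epsilon)\mathrm{OPT}$. Every outcome of $r$ has true utility at least $A$. The running time is $2^{O(\epsilon^{-1}\log\epsilon^{-1})}$ times a fixed polynomial in the input size.*

In particular $A\le\mathrm{OPT}\le A/(1-\epsilon)$. One run per buyer therefore determines the largest relative gain in the market to any desired accuracy.

All proofs are in the Appendix, and here we describe the idea. If buyer $0$ removes a bundle $z$, the rivals compete for what remains, which determines prices $p(z)$. It turns out that $\mathrm{OPT}$ is the maximum of $v\cdot z$ subject to $p(z)\cdot z\le1$.

Such a bundle lowers the sum of the rivals' log utilities by at most $1$. So only $O(1/\epsilon)$ rivals lose more than an $\epsilon$ fraction of their utility, and their losses determine all prices up to a factor $1+O(\epsilon)$. We show that, for some nearly optimal bundle, these rivals lie in a computable set of size $O(1/\epsilon^2)$. This lets us enumerate approximate prices.

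Approximate prices are not yet enough, because a small price error can divert a large amount of demand. We use them to isolate $O(1/\epsilon)$ rivals for whom such errors matter, and we guess the losses of those rivals much more finely. Two more convex programs then produce the bundle.

### 3.2 The Cost of Accuracy

The exponential dependence on $1/\epsilon$ is needed even without AMO constraints.

**Theorem 2.** *Consider markets with equal budgets and unit supplies.*

1. *Deciding whether $\mathrm{OPT}>U$ is NP-hard.*
2. *Unless $\mathrm P=\mathrm{NP}$, there is no fully polynomial time approximation scheme for $\mathrm{OPT}$.*
3. *Under ETH, for every $\alpha<1$, no algorithm approximates $\mathrm{OPT}$ within a factor $1-\epsilon$ in time $2^{O(\epsilon^{-\alpha})}$ times a polynomial in the input size.*

In the reduction, raising an item's price past a threshold drives its holder to other items. It also makes the units that buyer $0$ already holds more expensive. She wants to displace enough demand while raising few prices that far, and this is a vertex cover problem.

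### 3.3 Constraint Groups

In the general model of [15] the items are partitioned into **constraint groups**, and each buyer receives at most one unit in total from each group. AMO is the case of singleton groups. The approximate equilibrium theorem of [15] extends to this model, but Theorem 1 does not unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$. For markets with equal budgets, unit supplies and constraint groups of size at most two, it is NP-hard to distinguish the following cases:*

1. *$\mathrm{OPT}\le(1+\epsilon)U$.*
2. *Some report gives true utility at least $(2-\epsilon)U$ in all of its outcomes.*

The bound $\mathrm{OPT}\le2U$ still holds here, so truth-telling has the best constant approximation ratio available in polynomial time, unless $\mathrm P=\mathrm{NP}$.

The difference lies in how prices form. With singleton groups a price is one rival's bid, so it barely moves when all bids barely move. With pairs a price can be the *difference* of two bids, and tiny changes in the bids can multiply it.

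## 4 Conclusion

With equal budgets and integer supplies, the gain from misreporting in a given AMO-EG market can be computed to any fixed accuracy in polynomial time. Exact computation is NP-hard. With groups of two items, so is any constant approximation ratio better than that of truth-telling.

Our enumeration has large constants, and we have not implemented it. Can it be pruned enough to run on course allocation data? What can be computed when the buyer knows only a distribution over the other reports?

## Appendix A: Externalities and Prices

Inequalities and minima between vectors are coordinatewise, and $t^+=\max(t,0)$.

For a feasible bundle $z$ of buyer $0$, let $W(z)$ be the largest sum of the rivals' log utilities once $z$ is removed. The **externality** $E(z)=W(0)-W(z)\in[0,\infty]$ is convex and lower semicontinuous. Let $Z$ be the set on which it is finite. The outcomes of $r$ are the maximizers of $\log(r\cdot z)-E(z)$.

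The first lemma holds with or without constraint groups. Parts (a) and (b) are the familiar factor two argument; compare [5, 7, 8, 18].

**Lemma 1.**

*(a) Every outcome $z$ has $E(z)\le1$.*

*(b) Every bundle $z$ has $v\cdot z\le U(1+E(z))$. Hence $\mathrm{OPT}\le2U$.*

*(c) Let $z\in Z$ with $v\cdot z>0$, and let $q\ge0$ with $q\cdot z<1$. Suppose that $E(y)\ge E(z)+q\cdot(y-z)-\zeta$ for all bundles $y$. Then every outcome $y$ of the report*
$$r=q+\frac{1-q\cdot z}{v\cdot z}\,v$$
*satisfies $v\cdot y\ge\big(1-\frac{\zeta}{1-q\cdot z}\big)\,v\cdot z$.*

*Proof.* (a) For $0<t<1$, convexity and optimality give $(1-t)E(z)\le E(z)-E(tz)\le\log(1/t)$. Let $t\to1$.

(b) Compare a truthful outcome $z^*$ with $(1-t)z^*+tz$. This gives $\log(1+t(v\cdot z/U-1))\le tE(z)$. Let $t\to0$.

(c) Since $r\cdot z=1$, we have
$$r\cdot(y-z)\ge\log(r\cdot y)\ge E(y)-E(z)\ge q\cdot(y-z)-\zeta .$$
Thus $(r-q)\cdot(y-z)\ge-\zeta$, which is the claim. ∎

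### A.1 Prices

For the rest of this appendix and in Appendix B, all groups are singletons.

Given a positive vector $\beta$, call $\beta_kv_{kj}$ the **bid** of rival $k$ on item $j$. Let $P_j(\beta)$ be the $s_j$-th highest bid, or $0$ if $s_j>n$. Let $G(\beta)$ be the sum, over all items, of the $\min(s_j,n)$ highest bids. Both $P$ and $G$ are monotone and homogeneous of degree one.

A **$\beta$-auction allocation for $z$** hands out $\min(n,s_j-z_j)$ units of each item in decreasing order of bids, at most one unit per rival, with ties split arbitrarily. It maximizes $\sum_k\beta_kv_k\cdot x_k$, and the maximum is $G(\beta)-P(\beta)\cdot z$. Because $s_j-1\le s_j-z_j\le s_j$, it satisfies

$$x_{kj}>0\Rightarrow\beta_kv_{kj}\ge P_j(\beta),\qquad x_{kj}<1\Rightarrow\beta_kv_{kj}\le P_j(\beta).\tag{1}$$

For $z\in Z$ the rivals' optimal utilities $u_k(z)$ are unique. Define the **utility prices**, item prices and **cost** by
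$$\beta_k(z)=1/u_k(z),\qquad p(z)=P(\beta(z)),\qquad c(z)=p(z)\cdot z .$$
By first-order optimality, an optimal allocation for $W(z)$ is a $\beta(z)$-auction allocation once worthless leftovers are handed out. Conversely, a $\beta$-auction allocation with utilities $1/\beta_k$ is optimal.

Let $D(r;\ell,a)$ be the set of maximizers of $r\cdot z-E(z)$ over $\ell\le z\le a$, where $\ell\in Z$ and $\ell\le a\le\mathbf 1$.

**Lemma 2.** *Let $z\in Z$.*

*(a) We have $c(z)=G(\beta(z))-n$, and $E(y)\ge E(z)+p(z)\cdot(y-z)$ for all bundles $y$. In particular $E(z)\le c(z)$.*

*(b) If $z\in D(r;\ell,a)$, then*
$$z_j>\ell_j\Rightarrow p_j(z)\le r_j,\qquad z_j<a_j\Rightarrow p_j(z)\ge r_j.\tag{2}$$

*(c) If $z$ is an outcome of some report, then $c(z)\le1$.*

*Proof.* Write $\beta=\beta(z)$. Then $n=\sum_k\beta_ku_k(z)=G(\beta)-c(z)$. For $y\in Z$,
$$E(y)-E(z)\ge\sum_k\big(1-\beta_ku_k(y)\big)\ge n-G(\beta)+p(z)\cdot y=p(z)\cdot(y-z).$$
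This proves (a).

The rivals' feasible polytope varies continuously with $z$, and their optimal utilities are unique. So $\beta$ and $p$ are continuous on $Z$ by the maximum theorem. For any bundle $y$ and $0\le t<1$, the point $z_t=(1-t)z+ty$ lies in $Z$, since $s-z_t\ge(1-t)(s-z)$. Applying (a) at $z$ and at $z_t$ shows that $E$ has derivative $p(z)\cdot(y-z)$ at $z$ in the direction $y-z$.

Part (b) is now first-order optimality in each coordinate. Part (c) is first-order optimality in the direction $-z$. ∎

### A.2 Helper lemmas

**Lemma 3 (Comparison).** *Let $\hat x$ be a $\hat\beta$-auction allocation for $z$, with utilities $\hat u$. Let $z'\in Z$ have utilities $u'$, utility prices $\beta'$ and prices $p'$. Then*
$$\sum_k(\beta'_k-\hat\beta_k)^+(\hat u_k-u'_k)\le\sum_j\big(p'_j-P_j(\hat\beta)\big)^+(z'_j-z_j).\tag{3}$$
*In particular, if $z\in Z$, $\theta\ge1$ and $\gamma_k=\beta'_k/\beta_k(z)$, then*
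$$\sum_k(\gamma_k-\theta)^+(1-1/\gamma_k)\le\sum_j\big(p'_j-\theta p_j(z)\big)^+(z'_j-z_j).\tag{4}$$

*Proof.* Let $x'$ be an optimal auction allocation for $z'$. Items with $s_j>n$ contribute nothing to either side of (3). Fix any other item, and put $d_k=(\beta'_k-\hat\beta_k)v_{kj}$ and $d=p'_j-P_j(\hat\beta)$.

By (1), $\hat x_{kj}>x'_{kj}$ implies $d_k\le d$, while $\hat x_{kj}<x'_{kj}$ implies $d_k\ge d$. Therefore
$$\sum_kd_k^+(\hat x_{kj}-x'_{kj})\le d^+\sum_k(\hat x_{kj}-x'_{kj})=d^+(z'_j-z_j).$$
Summing over items gives (3). Taking $\hat\beta=\theta\beta(z)$ and an optimal allocation for $z$ gives (4). ∎

**Lemma 4.** *Let $z,z'\in Z$.*

*(a) Let $\theta\ge1$. If $p_j(z')\le\theta p_j(z)$ whenever $z'_j>z_j$, then $\beta(z')\le\theta\beta(z)$. In particular $\beta$, $p$ and $c$ are nondecreasing.*

*(b) If $z'=(1-\alpha)z+\alpha y$ for a bundle $y$ and $0\le\alpha<1$, then $\beta(z')\le\beta(z)/(1-\alpha)$.*

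*(c) $\mathrm{OPT}=\max\{v\cdot z: z\in Z,\ c(z)\le1\}$.*

*Proof.* (a) The right side of (4) is at most zero, while any $\gamma_k>\theta$ would make the left side positive.

(b) Take $\theta=1/(1-\alpha)$ and $\hat\beta=\theta\beta(z)$, and keep the notation of the previous proof. We have $z'_j-z_j\le\alpha(1-z_j)\le(\theta-1)(1-z'_j)$.

Fix an item with $s_j\le n$. At most $s_j-1$ rivals bid strictly above $p_j(z)$ under $\beta(z)$. The remaining rivals therefore hold at least $1-z'_j$ units in $x'$, and each of them who holds a positive amount has $d_k\ge d$. Hence $d^+(1-z'_j)\le\sum_kd_k^+x'_{kj}$.

Summing over items bounds the right side of (4) by $(\theta-1)\sum_k(\gamma_k-\theta)^+/\gamma_k$. Thus $\sum_k(\gamma_k-\theta)^+(1-\theta/\gamma_k)\le0$, and every $\gamma_k$ is at most $\theta$.

(c) The set $\{c\le1\}$ is a closed subset of the compact set $\{E\le1\}$, so the maximum is attained at some $z$. It is at least $\mathrm{OPT}$ by Lemma 2(c). For $0<t<1$, part (a) gives $c(tz)\le t$. Lemma 1(c) with $q=p(tz)$ and $\zeta=0$ then gives $\mathrm{OPT}\ge t\,v\cdot z$. ∎

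We also need the standard fact that our convex programs can be solved exactly.

**Lemma 5.** *For rational data, a point of $D(r;\ell,a)$ can be computed exactly in polynomial time, together with its utility prices. The same holds for a maximizer of $B\log(v\cdot z)-E(z)$, where $B>0$.*

*Proof.* Consider an optimal solution $(z,x)$. Let buyer $0$ bid $\beta_0r$ with $\beta_0=1$ in the first program, and $\beta_0v$ with $\beta_0=B/(v\cdot z)$ in the second.

Call a share *free* if it lies strictly between its bounds. Buyers with free shares of the same item bid equally on it. Join them by an edge if this bid is positive. An item with a free share and a positive such bid is fully allocated, so its free shares sum to $s_j$ minus a sum of bounds.

Within a connected component, each multiplier is one common unknown times a ratio of products of input values. The unknown is fixed either by $\beta_0=1$, or by the linear equation obtained by summing $\beta_ku_k=1$ over the component (with $B$ in place of $1$ for buyer $0$). So the utilities inside the logarithms are rationals of polynomial size.

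The objective is strongly concave in these bounded utilities. The ellipsoid method and continued fractions therefore recover them exactly [13], and a linear program then yields $z$. ∎

## Appendix B: The Approximation Scheme

Put $\eta=1/\lceil100/\epsilon\rceil$ and $\kappa=1+\eta$. Scale $v$ so that $U=1$, which gives $1\le\mathrm{OPT}\le2$.

Call rival $k$ **heavy for $z$** if $\beta_k(z)>\kappa\beta_k(0)$. The sum $E(z)=\sum_k\log(\beta_k(z)/\beta_k(0))$ has nonnegative terms, so at most $2E(z)/\eta$ rivals are heavy for $z$.

**Algorithm.**

1. Compute a maximizer $h$ of $\eta^{-1}\log(v\cdot h)-E(h)$.

2. *Coarse guess.* Enumerate the nonnegative integer vectors $(i_k)$ that are supported on the rivals heavy for $h$ and have sum at most $2/\eta$. For each, perform steps 3–5 with
$$\tilde\beta_k=\kappa^{i_k}\beta_k(0),\qquad q=\kappa^5P(\tilde\beta)+\eta^2v .$$

3. Order the items with $v_j>0$ by decreasing $v_j/q_j$. A *prefix* is a vector $a\in[0,1]^M$ that is $1$ on an initial segment of this order, arbitrary on the next item, and $0$ elsewhere. Find a prefix $a$ and $w\in D(q;0,a)$ such that either $1\le c(w)\le\kappa$, or $c(w)<1$ and $a$ is the largest prefix. In the first case put $\rho=\min\{v_j/q_j:a_j>0\}$, and in the second put $\rho=0$. Let $g=(v-\rho q)^+$.

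4. *Fine guess.* Enumerate the vectors $b$ with $b_k=\beta_k(w)(1+\eta^3)^{-e_k}$, where the integers $0\le e_k\le10/\eta^2$ vanish unless $k$ is heavy for $w$. For each, compute $y\in D(P(b)+\eta^2g;\,0,a)$ and perform step 5.

5. Compute $\bar y\in D(p(w);\,y,a)$. Record as a candidate a maximizer of $v\cdot z$ subject to $0\le z\le\bar y$ and $p(\bar y)\cdot z\le1/\kappa$.

6. For the best candidate $z$, return $A=v\cdot z$ and $r=p(z)+(1-c(z))\,v/A$.

By construction $0\le g\le v$, and
$$g_j=v_j-\rho q_j\ \text{ if }a_j>0,\qquad g_j=0\ \text{ if }a_j<1.\tag{5}$$

### B.1 The coarse guess

We first show that $h$ identifies the rivals that matter.

**Lemma 6.** *There is $z^\circ\in Z$ with $c(z^\circ)\le1$, $v\cdot z^\circ\ge(1-2\eta)\mathrm{OPT}$ and $\beta(z^\circ)\le\kappa^2\beta(h)$. Moreover $E(h)\le1/\eta$.*

*Proof.* Let $\lambda=1/(\eta\,v\cdot h)$. First-order optimality gives $h\in D(\lambda v;0,\mathbf1)$. So $E(h)\le c(h)\le\lambda v\cdot h=1/\eta$.

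Let $z$ attain the maximum in Lemma 4(c), and take $z'\in D(\lambda v;0,z)$. If $z'_j>h_j$, then (2) gives $p_j(z')\le\lambda v_j\le p_j(h)$. Hence $\beta(z')\le\beta(h)$ by Lemma 4(a). By (2) and monotonicity,
$$\lambda v\cdot(z-z')\le p(z')\cdot(z-z')\le1-c(z').$$

We replace the discarded part of $z$ by a small multiple of $h$. Put $\alpha=\eta(1-c(z'))\in[0,\eta]$ and $z''=(1-\alpha)z'+\alpha h$. Then
$$v\cdot z''=(1-\alpha)\,v\cdot z'+\frac{1-c(z')}{\lambda}\ge(1-\eta)\mathrm{OPT}.$$
Lemma 4(b) gives $\beta(z'')\le\beta(z')/(1-\eta)$. Since $p(z')\le p(h)$, it follows that
$$(1-\eta)c(z'')\le p(z')\cdot z''\le c(z')+\alpha c(h)\le1 .$$
Take $z^\circ=(1-\eta)z''$, and note that $1/(1-\eta)\le\kappa^2$. ∎

Write $\beta^\circ=\beta(z^\circ)$ and $p^\circ=p(z^\circ)$. Set $i_k=\lfloor\log_\kappa(\beta_k^\circ/\beta_k(0))\rfloor$ for the rivals heavy for $h$. These integers sum to at most $2E(z^\circ)/\eta\le2/\eta$, so step 2 tries them.

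Every other rival has $\beta_k(0)\le\beta^\circ_k\le\kappa^3\beta_k(0)$ by Lemma 6. This *correct coarse guess* therefore satisfies $\tilde\beta\le\beta^\circ\le\kappa^3\tilde\beta$, and so
$$\kappa^2p^\circ+\eta^2v\ \le\ q\ \le\ \kappa^5p^\circ+\eta^2v.\tag{6}$$

**Lemma 7.** *Step 3 can be carried out in time polynomial in the input size and $1/\eta$. For the correct coarse guess, $\beta(w)\le\kappa^6\beta^\circ$.*

*Proof.* Let the prefix $a'$ exceed $a$ by $\Delta$ in coordinate $j$ only, and take $w\in D(q;0,a)$ and $w'\in D(q;0,a')$. By (2), an item with $w'_i>w_i$ and $p_i(w')>p_i(w)$ must have $p_i(w)<p_i(w')\le q_i$. Hence $w_i=a_i$, and so $i=j$.

Thus (4) with $\theta=1$ gives $(\gamma_k-1)^2/\gamma_k\le q_j\Delta$ whenever $\gamma_k=\beta_k(w')/\beta_k(w)>1$. Choose
$$\Delta=1/\lceil2(n+1)^2\eta^{-2}\max_jq_j\rceil .$$
Then every $\gamma_k$ is at most $1+\eta/(n+1)$. Since $c=G(\beta)-n$, the inequality $c(w)<1$ implies $c(w')\le\kappa$.

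The zero prefix gives cost $0$. If the largest prefix gives cost at least $1$, bisection on the grid of step $\Delta$ finds two adjacent prefixes, the smaller with cost below $1$ and the larger with cost at least $1$. We use the larger.

For the second claim, apply (4) with $z=z^\circ$, $z'=w$ and $\theta=\kappa^5$. If $w_j>0$, then $p_j(w)\le q_j\le\theta p_j^\circ+\eta^2v_j$. The right side is therefore at most $\eta^2v\cdot w$, which is at most $3\eta^2$ by Lemma 1(b). Since $1-1/\theta\ge3\eta$, every $\gamma_k$ is at most $\theta+\eta\le\kappa^6$. ∎

### B.2 The fine guess

Fix the correct coarse guess. We cannot afford to guess all of $\beta^\circ$ finely, so we guess instead
$$\hat\beta=\min(\kappa\beta^\circ,\beta(w)).$$
If $k$ is not heavy for $w$, then $\beta_k(w)\le\kappa\beta_k(0)\le\kappa\beta^\circ_k$. So $\hat\beta_k=\beta_k(w)$ is known exactly.

Lemma 7 gives $\kappa^{-5}\beta(w)\le\hat\beta\le\beta(w)$. Hence step 4 tries a vector $b$ with $\hat\beta\le b\le(1+\eta^3)\hat\beta$. Fix this $b$ and the resulting $y$.

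**Lemma 8.** *We have $\beta(y)\le\beta(w)\le\kappa^5\beta(y)$ and $g\cdot y\ge g\cdot z^\circ-2\eta$.*

*Proof.* Let $r=P(b)+\eta^2g$. By (6) and the bounds on $b$,
$$\kappa^{-5}p(w)\le r\le\kappa^2p^\circ+\eta^2v\le q .$$
If $y_j>w_j$, then $p_j(y)\le r_j\le q_j\le p_j(w)$. If $w_j>y_j$, then $p_j(w)\le\kappa^5r_j\le\kappa^5p_j(y)$. Two applications of Lemma 4(a) give the first claim. In particular $c(y)\le c(w)\le\kappa$.

Let $S=\{k:\hat\beta_k=\kappa\beta_k^\circ\}$, and let $x^\circ$ be an optimal auction allocation for $z^\circ$. Passing from $\kappa\beta^\circ$ to $\hat\beta$ lowers only bids outside $S$. So there is a $\hat\beta$-auction allocation $\hat x$ for $z^\circ$ with $\hat x_k\ge x_k^\circ$ for all $k\in S$. To construct it, break ties by first giving members of $S$ their old shares. Anyone who now strictly outbids a holder in $S$ did so before, and so already held a full unit. The supply therefore suffices.

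Apply (3) to $\hat x$ and $z'=y$. If $\beta_k(y)>\hat\beta_k$, then $k\in S$, because $\beta(y)\le\beta(w)$. For such a rival $\hat u_k\ge1/\beta_k^\circ>u_k(y)$. The left side of (3) is thus nonnegative, and
$$\sum_jd_j(y_j-z_j^\circ)\ge0,\qquad\text{where }d_j=\big(p_j(y)-P_j(\hat\beta)\big)^+ .$$

We bound $d_j$ in two cases.

- If $y_j>z_j^\circ$, then $p_j(y)\le r_j\le(1+\eta^3)P_j(\hat\beta)+\eta^2g_j$. Either $d_j=0$ or $P_j(\hat\beta)<p_j(y)$, so $d_j\le\eta^2g_j+\eta^3p_j(y)$.
- If $y_j<z_j^\circ$, then $d_j\ge\eta^2g_j$. This is trivial when $g_j=0$. Otherwise (5) gives $a_j=1>y_j$, and so $p_j(y)\ge r_j\ge P_j(\hat\beta)+\eta^2g_j$.

Together these give $0\le\eta^2g\cdot(y-z^\circ)+\eta^3c(y)$, which proves the second claim. ∎

### B.3 Proof of Theorem 1

Every candidate satisfies $c(z)\le p(\bar y)\cdot z<1$. By Lemmas 1(c) and 2(a), every outcome of the returned report therefore has utility at least $A$. It remains to bound the candidate produced by the correct guesses.

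If $\bar y_j>y_j$, then $p_j(\bar y)\le p_j(w)\le\kappa^5p_j(y)$. If $w_j>\bar y_j$, then $p_j(w)\le p_j(\bar y)$. Lemmas 4(a), 7 and 8 now give
$$\beta(w)\le\beta(\bar y)\le\kappa^5\beta(y)\le\kappa^{11}\beta^\circ .$$
With $\bar p=p(\bar y)$, it follows that
$$\bar p\le\kappa^9q,\qquad\bar p\cdot y\le\kappa^6,\qquad\bar p\cdot\bar y\ge c(w).$$

Let $z$ be the last point on the segment from $y$ to $\bar y$ with $\bar p\cdot z\le\kappa^6$. If $\rho>0$, then $c(w)\ge1$, so $\bar p\cdot z\ge1$ and $q\cdot z\ge\kappa^{-9}$. Since $y\le z\le a$, (5) and Lemma 8 give
$$v\cdot z=g\cdot z+\rho\,q\cdot z\ge g\cdot z^\circ-2\eta+\rho\kappa^{-9}.$$
On the other hand, (6) gives $q\cdot z^\circ\le\kappa^5+2\eta^2\le\kappa^6$. Hence $v\cdot z^\circ\le g\cdot z^\circ+\rho\kappa^6$, and so $v\cdot z\ge\kappa^{-15}v\cdot z^\circ-2\eta$.

The bundle $\kappa^{-7}z$ is feasible in step 5. Therefore
$$A\ge\kappa^{-22}(1-2\eta)\mathrm{OPT}-2\eta\ge(1-26\eta)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}.$$

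At most $2/\eta^2$ rivals are heavy for $h$, and at most $3/\eta$ are heavy for any $w$ from step 3. The number of pairs of guesses is thus at most
$$(1+2/\eta^2)^{2/\eta}\,(1+10/\eta^2)^{3/\eta}=2^{O(\epsilon^{-1}\log\epsilon^{-1})}.$$
By Lemmas 5 and 7, each pair takes time polynomial in the input size and $1/\eta$. ∎

## Appendix C: Proof of Theorem 2

Symbols introduced in this appendix and the next are local to them.

Dinur's quasilinear PCP theorem [10] and the reductions of [16] give a rational constant $\gamma\in(0,1/10)$ and a polynomial time map with the following properties. It sends a 3SAT formula of size $\ell$ to a graph with $m-1\le\ell\,\mathrm{polylog}\,\ell$ vertices and $F=O(m)$ edges, together with an integer $K\le(1-2\gamma)m$. If the formula is satisfiable, the graph has a vertex cover of size $K$. Otherwise every vertex cover has size at least $K+2\gamma m$. We may assume that $m$ is large.

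### C.1 The market

Define
$$L=m^3,\qquad\delta=\frac{\gamma}{4(m+F)},\qquad\frac1\theta=(1-\delta)^2,\qquad\frac1\phi=\frac1\theta+\Big(m-K-\frac{\gamma m}2\Big)\delta^2 .$$
Then $\delta=\Theta(1/m)$, $m\delta\le1/40$, and $1<\sqrt\theta\le\phi\le\theta\le1+3\delta$.

The rivals are $m$ *nodes*, namely the vertices and one *hub*, and a *pool* of $L$ identical buyers. There is one item per node, one item per edge, and one *bulk* item. All supplies are $1$, and unlisted values are zero.

- Buyer $0$ values every node item at $1$.
- A vertex values its own item at $1$ and each incident edge item at $1/(F\theta)$.
- The hub values every node item at $1$ and the bulk item at $(L-1)/\phi$.
- A pool buyer values each edge item at $1/F$ and the bulk item at $L-1$.

By Lemma 4 we need only consider bundles $z$ of node items with $c(z)\le1$. Each item's price is its highest bid.

Let $X_e$ and $X_b$ be the pool's values for the edge shares and bulk share that nodes hold, and put $X=X_e+X_b$. The pool buyers have the common utility price $\pi=L/(L-X)$, so $L(\pi-1)=\pi X$. Adding up the nodes' utilities, and using $c=G-n$, gives
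$$v\cdot z=\sum_k\Big(1-\frac1{\beta_k}\Big)+\frac{X_e}\theta+\frac{X_b}\phi,\qquad\sum_k(\beta_k-1)+L(\pi-1)\le c(z)\le1,\tag{7}$$
where $k$ ranges over the nodes.

We also use the function $f(\beta)=(\beta-1)(1/\beta-1/\theta)$. Its maximum is $\delta^2$, attained at $\sqrt\theta$, and it is nonpositive for $\beta\ge\theta$.

**Truthful reporting.** Define $\pi^*$ and $\beta^*=\phi\pi^*$ by $m(\beta^*-1)+L(\pi^*-1)=1$, and put $X^*=L(\pi^*-1)/\pi^*$. Then $1<\pi^*\le1+1/L$ and $\pi^*X^*\le1$.

Give the hub a share of the bulk item of pool value $X^*$. Bring every node up to utility $1/\beta^*$ with its own item. Give the remaining node items to buyer $0$, and divide everything else equally within the pool. This is a market equilibrium, with price $\beta^*$ on node items and $\pi^*$ times the pool's value on the other items. Hence, for large $m$,
$$U=\frac1{\beta^*}\in\Big[\frac1\phi-\frac1L,\ \frac1\phi\Big],\qquad1-X^*\le m(\beta^*-1)+\frac1L\le4m\delta .$$

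### C.2 The two cases

**Satisfiable formulas.** Set $\beta_k=\theta\pi$ on a cover of size $K$, and $\beta_k=\sqrt\theta$ on all other nodes. Choose $\pi\in(1,1+1/L]$ so that $\sum_k(\beta_k-1)+L(\pi-1)=1$, and put $X=L(\pi-1)/\pi$.

Give a fraction $X$ of each edge item to an endpoint in the cover. No vertex gets more than $X/\theta\le1/(\theta\pi)$ utility in this way. Bring every node up to utility $1/\beta_k$ with its own item. Let $z$ consist of the remaining node items, and divide the rest equally within the pool.

The rivals' shares go only to highest bidders, so these are the utility prices of $z$, and $c(z)=1$. By (7),
$$v\cdot z=\frac1\theta+\sum_kf(\beta_k)-\frac{(\pi-1)X}\theta=\frac1\theta+(m-K)\delta^2-O(m/L)\ge U+\Omega(1/m).$$

**Unsatisfiable formulas.** We show that $v\cdot z\le U$ whenever $c(z)\le1$.

First suppose $X\le X^*$. By (7),
$$\sum_k(\beta_k-\beta^*)\le L(\pi^*-\pi)=\pi\pi^*(X^*-X)\le(\pi^*)^2(X^*-X).$$
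Using $\phi\le\theta$ and the concavity of $1-1/\beta$, we get
$$v\cdot z-U\le\frac{\sum_k(\beta_k-\beta^*)}{(\beta^*)^2}-\frac{X^*-X}\phi\le(X^*-X)(\phi^{-2}-\phi^{-1})\le0 .$$

Next suppose $X>X^*$ and $X_b>0$. The hub holds some of the bulk item, so its utility price is at least $\phi\pi\ge\beta^*$. It bids this much on every node item. Hence $v\cdot z\le1/\beta^*=U$.

Finally suppose $X=X_e>X^*$. Let $S$ be the set of vertices that hold part of an edge item. At most $F(1-X^*)\le\gamma m$ edges have no endpoint in $S$, so $|S|\ge K+\gamma m$. Every vertex in $S$ has $\beta_k\ge\theta$. By (7),
$$v\cdot z\le\frac1\theta+\sum_kf(\beta_k)\le\frac1\theta+(m-K-\gamma m)\delta^2=\frac1\phi-\frac{\gamma m\delta^2}2\le U .$$

Thus $\mathrm{OPT}=U$ for unsatisfiable formulas, and $\mathrm{OPT}\ge(1+\Omega(1/m))U$ for satisfiable ones. The market has size polynomial in $m$, which proves parts 1 and 2.

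An algorithm as in part 3, run with $\epsilon=\Theta(1/m)$, would decide 3SAT in time $2^{o(\ell)}$. By the sparsification lemma [14], this contradicts ETH. ∎

## Appendix D: Proof of Theorem 3

Fix a small $\epsilon>0$. Implicit constants may depend on $\epsilon$.

We use the following form of the hardness of Label Cover [2, 17]. For every $\sigma>0$ there is a constant alphabet for which the next problem is NP-hard. Given a system of two-variable constraints on a regular graph, distinguish a satisfiable system from one in which every assignment satisfies at most a $\sigma$ fraction of the constraints.

Let there be $\nu$ variables, with $\nu$ large. A *literal* is a variable with a label. An *option* is a constraint with a pair of literals that satisfies it. Put $C=2/\epsilon^2$ and choose $\sigma<(\epsilon/2)(\epsilon/4C)^2$.

In the negative case, a set of at most $C\nu$ literals contains options for at most an $\epsilon$ fraction of the constraints. Indeed, the variables with more than $4C/\epsilon$ literals in the set touch at most an $\epsilon/2$ fraction of the constraints. Give every other variable a random literal from the set, if it has one. This satisfies each remaining covered constraint with probability at least $(\epsilon/4C)^2$.

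Choose a prime $T\in[\nu/\epsilon,2\nu/\epsilon]$ and identify the literals with distinct points of $\mathbb F_T^2$. The *samples* are the zero sets of the $T^3$ affine functions. A random sample contains each literal with probability $1/T$, pairwise independently. So a set of $\nu$ literals meets at most an $\epsilon$ fraction of the samples. By Chebyshev's inequality, a set of more than $C\nu$ literals misses at most a fraction $T/(C\nu)\le\epsilon$.

By duplication, we may assume that there are $m$ constraints and $m$ samples, with $m$ large. There are $O(m)$ options.

### D.1 The market

Put $\omega=1/(2m^2)$, $\Delta=2/m$ and $Q=m/2$. All supplies are $1$, and unlisted values are zero.

- Every sample and every option is a rival, called a *node*. It has a private item worth $1/2$ and owns $m^2$ *stalls*.
- A stall is a constraint group $\{a,b\}$ with its own *clerk*, a rival who values $a$ at $1$ and $b$ at $1+\omega$. Buyer $0$ values $a$ at $\omega$, and the owner values $b$ at $\omega$.
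- An option also values at $\omega$ each item $b$ in the stalls of every sample that contains one of its literals.
- Every sample and every constraint has $m^2$ *exit* items. Each is worth $\omega$ to that sample, or to every option of that constraint.
- Every exit item has its own *keeper*, a rival with a private item worth $1$. The keeper values a sample's exit item at $\omega$ and a constraint's exit item at $(1+\Delta)\omega$.

All items outside stalls form singleton groups.

### D.2 Welfare bounds

Give each node a weight $\pi_k\in\{1,1+\Delta\}$, so that no option outweighs a sample whose stalls it values. Clerks and keepers have weight $1$. Put $q_a=(\pi_k-1)\omega$ for the items $a$ in the stalls of node $k$, and let $q$ vanish elsewhere.

If buyer $0$ takes $y$, the rivals' weighted value from a stall of node $k$ is at most $1+\pi_k\omega-q_ay_a$. This follows from weak duality, with price $q_a$ on $a$, price $\pi_k\omega$ on $b$, and multiplier $1-q_a$ on the clerk's group constraint. Every other item contributes at most its highest weighted value.

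Let $\psi(t)=t-1-\log t\ge0$. For a constant $C_\pi$ independent of the allocation, we obtain
$$\sum_i\log u_i\le C_\pi-q\cdot y-\sum_i\psi(\pi_iu_i),\tag{8}$$
where $i$ ranges over the rivals.

Equality holds under two conditions. First, each stall is either *unsold* (the clerk has $a$ and the owner has $b$) or *sold* (buyer $0$ has $a$ and the clerk has $b$). Second, every other item goes to a rival of highest weighted value. If moreover every node has utility $1$, then the last sum in (8) is $O(m\Delta^2+m^3\omega^2)=O(1/m)$.

**A good report in the positive case.** Choose $\lfloor(1-2\epsilon)m\rfloor$ constraints, and for each take the option given by one satisfying assignment. Give weight $1+\Delta$ to these options and to the at most $\epsilon m$ samples that meet the assignment.

Sell the stalls of all samples and all chosen options, and give these nodes their exit items. Leave the other stalls unsold and the other exit items with their keepers. The resulting bundle $z$ has $v\cdot z\ge(2-2\epsilon)Q-1$ and $q\cdot z\le1-\epsilon$.

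By (8) and its equality case, $E(y)\ge E(z)+q\cdot(y-z)-O(1/m)$ for all $y$. Lemma 1(c) gives a report all of whose outcomes have utility at least $(2-2\epsilon-o(1))Q$.

**Bounds for both cases.** Now take all weights equal to $1$. Let $X$ be the options' total value for the exit items they hold. The right side of (8) can then be lowered by $\Delta X$. Comparing with the allocation in which all stalls are unsold and the keepers hold all exit items gives
$$E(y)\ge\sum_{\text{nodes }k}\psi(u_k)+X/Q-O(1/m),\tag{9}$$
for any $y$ and any optimal allocation to the rivals.

Also, selling exactly the samples' stalls and giving the samples their exit items attains equality in (8). So some bundle has value $Q$ and externality $O(1/m)$.

### D.3 Arbitrary outcomes

Let $y$ be an outcome of any report, and remove from the rivals all items they value at zero. By (9) and Lemma 1(a), $\sum_k\psi(u_k)=O(1)$ over the nodes. Since $\psi(t)\ge(1-t)^2/2$ for $t\le1$, Cauchy-Schwarz gives $\sum_k(1-u_k)^+=O(\sqrt m)$.

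The optimality conditions provide prices $p\ge0$ with $p\cdot y\le1$. They also provide a multiplier $\lambda\ge0$ for each buyer and group, which vanishes if that constraint is slack. With $\beta_i=1/u_i$, we have $\beta_iv_{ij}\le p_j+\lambda$, with equality if $x_{ij}>0$.

Call a stall *idle* if its clerk holds less than one unit in total. In that case $p_a\ge1/(1+\omega)\ge1/2$. So idle stalls give buyer $0$ value at most $2\omega$ altogether.

In every other stall the clerk holds at least $y_a$ of $b$, so the nodes hold at most $1-y_a$ of it. Call a set $R$ of nodes *closed* if its members hold shares only in stalls owned by $R$. For such a set, buyer $0$'s value from the non-idle stalls of $R$ is at most
$$\sum_{k\in R}(1-u_k)+\mathrm{exit}(R)\le\mathrm{exit}(R)+O(\sqrt m),\tag{10}$$
where $\mathrm{exit}(R)$ is the value to $R$ of the exit items it holds. Taking all nodes gives
$$v\cdot y\le Q+X+O(\sqrt m).\tag{11}$$

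**The truthful utility.** Compare a truthful outcome with the bundle of value $Q$ found above. By (9), $\log(U/Q)\ge X/Q-O(1/m)$. Together with (11), this gives $\psi(U/Q)=o(1)$. Hence $U=(1+o(1))Q$ in both cases.

**The negative case.** We show that $v\cdot y\le(1+\epsilon+o(1))Q$. If $X\le\epsilon Q$, this follows from (11).

Otherwise, more than $\epsilon m$ constraints have an option that holds part of an exit item. Such an option bids at least as much as the keeper. Its utility price is therefore at least
$$1+\Delta':=\frac{1+\Delta}{1+2\omega},\qquad\text{where }\Delta'=(1-o(1))\Delta .$$
Call a node *high* if the items $b$ in its stalls are valued by some node with utility price at least $1+\Delta'$. The options just found use more than $C\nu$ literals. So all but at most $\epsilon m$ samples are high.

Consider a non-idle stall of a high node with $y_a>0$. The clerk holds some of $b$, so every node's constraint for this group is slack, and $p_b\ge(1+\Delta')\omega$. The clerk has utility at least $1$, so her two optimality conditions give $p_a\ge p_b-\omega\ge\Delta'\omega$. Since $p\cdot y\le1$, such stalls give buyer $0$ value at most $1/\Delta'=(1+o(1))Q$.

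The nodes that are not high form a closed set. Indeed, if one of them held some of $b$ in a high node's stall, all other nodes' constraints for that group would be slack. Then $p_b\ge(1+\Delta')\omega$ would exceed the holder's own bid.

The options in this closed set hold no exit items, and its samples hold exit items worth at most $\epsilon Q$. By (10), its non-idle stalls contribute at most $\epsilon Q+O(\sqrt m)$. Adding the three contributions proves the bound.

For large $m$, the negative case thus has $\mathrm{OPT}\le(1+2\epsilon)U$. In the positive case, some report guarantees $(2-3\epsilon)U$. Replacing $\epsilon$ by a sufficiently small constant multiple of itself completes the proof. ∎
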